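# Markov-Conley Chains: Finiteness by Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem that connects Markov-Conley chains (MCCs), the solution concept behind $\alpha$-Rank, to the replicator dynamics. The theorem says that each MCC lies in exactly one chain component, that every asymptotically stable sink chain component contains an MCC, and hence that there are finitely many such components. Earlier proofs analyze attracting sets. We instead fix a tolerance and a time step, and consider the points that a perturbed trajectory can reach. A single step of the flow shows that the smallest face containing such a point is a vertex. The proof takes about a page, and its only tool beyond elementary analysis is Liouville's formula. It never uses stability, so it also gives the extension to all sink chain components due to Biggar and Shames. A variant replaces Liouville's formula by the pigeonhole principle.

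## 1 Introduction

This paper simplifies the proof of the main structural result of Omidshafiei et al. [1]. Their $\alpha$-Rank method ranks agents using Markov chains on the sink components of a game's response graph. The result in question, Theorem 2.4.24 of [1], relates these finite objects to the long-term behavior of the replicator flow of a $K$-person game. It makes three assertions:

- there are finitely many asymptotically stable sink chain components;
- each of them contains at least one MCC;
- each MCC is contained in exactly one chain component.

The difficulty is to find a pure strategy profile in a sink chain component. The proof in [1] argues that an asymptotically stable set contracts volume, that it must therefore meet the boundary, and that its trace on a boundary face is again asymptotically stable. It then proceeds by induction. Biggar and Shames [2] removed the stability hypothesis by combining this result on attractors with Conley's attractor–repeller theory.

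**Main contribution.** We show that attractors can be left out altogether. Let $U$ be the set of points reachable by $(\epsilon,T)$-chains from a given point, within the smallest face that contains any such point. By the definition of a chain, $U$ is open in that face, and one step of the flow carries it into a compact subset of itself. The flow preserves volume in the interior of the face, so the face must be a single point. This observation replaces the stability analysis of [1] and the Conley theory of [2]. The statements we prove are known, and the contribution is the proof.

**Paper overview.** Section 2 gives the definitions, Section 3 states the results, and Section 4 compares the proof with earlier ones. The Supplementary Material covers related work and contains the proofs. The complete proof of the theorem consists of Sections 5.2, 5.3.1 and 5.3.2.

## 2 Preliminaries and Methods

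### 2.1 Game Theoretic Concepts

#### 2.1.1 Normal Form Games

Each player $k\in\{1,\dots,K\}$ has a finite nonempty strategy set $S^k$ and a payoff function $M^k:\prod_l S^l\to\mathbb R$, extended multilinearly to mixed strategies. The space of mixed profiles is $X=\prod_k\Delta(S^k)$, and we identify pure profiles with its vertices. We measure the distance $d$ in the maximum norm. Any other norm gives the same chain components.

A *face* of $X$ is a set $F=\prod_k\Delta(S^k_F)$, where $\emptyset\ne S^k_F\subseteq S^k$. Its *interior* $F^\circ$ consists of the profiles in which each player $k$ has support exactly $S^k_F$. Every point of $F\setminus F^\circ$ lies in a face of smaller dimension. The faces of dimension zero are the pure profiles.

#### 2.1.2 Replicator Dynamics

Write $f^k_i(x)=M^k(i,x^{-k})$ for the fitness of strategy $i$ of player $k$. It does not depend on $x^k$. The *replicator flow* $\phi^t:X\to X$ is the flow of

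$$
\dot x^k_i=x^k_i\Big(f^k_i(x)-\sum_{j\in S^k}x^k_jf^k_j(x)\Big).\tag{1}
$$

Along a trajectory, each coordinate solves an equation of the form $\dot z=a(t)z$, so supports never change. Thus every face is invariant, as is its interior, and every pure profile is a fixed point.

### 2.2 Chain Components and Markov-Conley Chains

We use the same notions as [1].

**Definition 2.2.1 ($(\epsilon,T)$-chain).** For $\epsilon,T>0$, an *$(\epsilon,T)$-chain* from $x$ to $y$ consists of points $x=x_0,x_1,\dots,x_\ell=y$ of $X$, with $\ell\ge1$, and times $t_j\ge T$ such that

$$
d\big(\phi^{t_j}(x_j),x_{j+1}\big)<\epsilon\qquad(0\le j<\ell).
$$

We write $x\leadsto y$ if such a chain exists for all $\epsilon,T>0$.

Chains can be concatenated, so $\leadsto$ is transitive. A fixed point $x$ satisfies $x\leadsto x$.

**Definition 2.2.2 (Chain components and sinks).** On the set $\{x:x\leadsto x\}$, the condition $x\leadsto y\leadsto x$ defines an equivalence relation. Its classes are the *chain components*. A chain component $A$ is a *sink* if there is no other chain component $B$ with $a\leadsto b$ for some $a\in A$ and $b\in B$.

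**Definition 2.2.3 (Response graph and MCCs).** The *response graph* has the pure profiles as nodes. It has an edge $s\to s'$ whenever $s$ and $s'$ differ in the strategy of exactly one player $k$ and $M^k(s')\ge M^k(s)$. An *MCC* is an irreducible Markov chain whose state space is a strongly connected component of this graph with no outgoing edge.

The transition probabilities play no role in the theorem, so, as in [1], we identify an MCC with its state space.

## 3 Results

### 3.1 Reaching a Pure Profile

The whole argument rests on one statement, in which $\epsilon$ and $T$ are fixed.

**Lemma 3.1.1 (Pure profiles are reachable).** *For every $x\in X$ and all $\epsilon,T>0$, there is an $(\epsilon,T)$-chain from $x$ to a pure profile.*

The proof is in Supplementary Material Section 5.3.1.

Intuitively, a set of reachable points that stays away from the boundary of a face has finite volume. The flow keeps this volume and the $\epsilon$-jumps add to it, so the set cannot already contain everything reachable in that face.

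### 3.2 Sink Chain Components and MCCs

**Theorem 3.2.1.** *The following hold for the replicator flow of any finite $K$-person game.*

1. *Each MCC is contained in exactly one chain component.*
2. *For every $x\in X$, there is a profile $h$ in some MCC with $x\leadsto h$.*
3. *Every sink chain component contains an MCC. The number of sink chain components is therefore at most the number of MCCs, which is finite.*

The proof is in Supplementary Material Section 5.3.2.

Part 3 applies in particular to the sink chain components that are asymptotically stable. Parts 1 and 3 thus give Theorem 2.4.24 of [1] in full, for any number of players and with payoff ties allowed. The existence theorem of [2] also follows in a few lines.

**Corollary 3.2.2.** *For every $x\in X$, there is a point $s$ of a sink chain component with $x\leadsto s$. In particular, sink chain components exist.*

The proof is in Supplementary Material Section 5.3.3.

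## 4 Discussion

The table lists what each proof needs.

| Ingredient | Proof in [1] | Proof in [2] | This proof |
|---|---|---|---|
| Volume preservation on faces | yes | yes | yes, or counting |
| Chains along response edges | yes | yes | yes |
| No attracting set in the interior of a face | yes | yes | no |
| Induction carrying stability to smaller faces | yes | yes | no |
| Attractor–repeller description of chains | no | yes | no |
| Stability of the component as a hypothesis | yes | no | no |

The saving comes from the choice of set. To compare volumes near an asymptotically stable set, one must turn convergence as $t\to\infty$ into a statement about the volume of a whole neighborhood. For the reachable set, the required inclusion holds after one step, directly from Definition 2.2.1. The limit $\epsilon\to0$, $T\to\infty$ is taken only at the end, among finitely many pure profiles.

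As in [1], the theorem concerns the flow (1), with one population per player. The proof uses this through the independence of $f^k_i$ from $x^k$, and some such property is necessary. The single-population replicator equation $\dot p=p(1-p)(1-2p)$ has the asymptotically stable sink chain component $\{1/2\}$, which contains no pure strategy.

The remaining link between MCCs and $\alpha$-Rank, Theorem 2.5.1 of [1], is a direct computation that we leave unchanged. In a population of size $m\ge2$, a mutant with payoff advantage $a$ fixates with probability $\big(\sum_{l=0}^{m-1}e^{-l\alpha a}\big)^{-1}$. As $\alpha\to\infty$, this tends to $1$, $1/m$ or $0$ according as $a$ is positive, zero or negative. The limiting Markov chain therefore moves along the edges of the response graph, with one probability for strict improvements and a smaller one for ties. Its closed communicating classes are the MCCs.

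## 5 Supplementary Material

### 5.1 Most Closely Related Work

Sink chain components and MCCs were proposed as solution concepts in [3] and [1]. Volume preservation for the replicator dynamics, and its use against interior stability, go back to Eshel and Akin [4] and Akin and Losert [5]; see also [6]. From [1] we keep the use of volume on faces and the idea of traversing a response edge by small jumps.

Theorem 3 of [7] shows, by descent through the faces, that asymptotically stable sets contain pure profiles for a wider class of learning dynamics. Biggar and Shames [2, Theorem 4.1] build on this to obtain the conclusions of Theorem 3.2.1 and Corollary 3.2.2. Their proof also reaches a pure profile first, which it finds in the intersection of all attractors containing a given chain recurrent point. Recent work [8] extends further results of [2] to regularized learning, again through attractors and induction on faces. The inclusion in part 3 of the theorem cannot be improved to a one-to-one correspondence [9].

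That the endpoints of $(\epsilon,T)$-chains form a trapping region is a standard device from Conley's theory [10]. It is also folklore that a volume-preserving homeomorphism of a compact connected manifold is chain transitive. Our proof of Lemma 3.1.1 adapts that argument to the smallest reachable face, whose total volume is infinite. To our knowledge, the theorem has not been proved this way before. The variant in Section 5.3.4 borrows the idea of approximating conservative systems by permutations [11], specifically by rounded shears on a lattice [12, 13].

### 5.2 Background in Dynamical Systems

**Liouville's formula** [14]. *If a $C^1$ vector field on $\mathbb R^n$ has zero divergence and its flow is defined for all times, then the flow preserves Lebesgue measure.*

Let $F$ be a face of dimension $n\ge1$. Choose $r_k\in S^k_F$ for each player, and set

$$
y^k_i=\log\big(x^k_i/x^k_{r_k}\big),\qquad i\in S^k_F\setminus\{r_k\}.
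$$

These coordinates identify $F^\circ$ diffeomorphically with $\mathbb R^n$. The inverse is $x^k_i=e^{y^k_i}/\sum_{j\in S^k_F}e^{y^k_j}$, with the convention $y^k_{r_k}=0$. Equation (1) becomes

$$
\dot y^k_i=f^k_i(x)-f^k_{r_k}(x).\tag{2}
$$

The right side does not depend on $y^k$, so the divergence is zero. Hence $\phi^T$ preserves Lebesgue measure in these coordinates, which we denote by $\operatorname{vol}$.

### 5.3 Proofs

#### 5.3.1 Proof of Lemma 3.1.1

Fix $x$, $\epsilon$ and $T$. Call a point *reachable* if it is the endpoint of an $(\epsilon,T)$-chain from $x$; for example, $\phi^T(x)$ is reachable. Let $F$ be a face of least dimension that contains a reachable point. We must show that its dimension $n$ is zero, so suppose that $n\ge1$.

Let $U$ be the set of reachable points of $F$. It is open in $F$, because the last jump of a chain is constrained by a strict inequality. Let $C$ be the closure of $\phi^T(U)$ in the compact set $F$. Then

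$$
\phi^T(U)\subseteq C\subseteq U\subseteq F^\circ .
$$

The second inclusion holds because each point of $C$ is at distance less than $\epsilon$ from some $\phi^T(u)$ with $u\in U$, so one more step reaches it. The third holds by the minimality of $F$.

Now identify $F^\circ$ with $\mathbb R^n$ as in Section 5.2. The set $C$ is compact and $U$ is open. No nonempty subset of $\mathbb R^n$ is both, so $U\setminus C$ is a nonempty open set. Since $C$ has finite volume,

$$
\operatorname{vol}(U)>\operatorname{vol}(C)\ge\operatorname{vol}\big(\phi^T(U)\big)=\operatorname{vol}(U),
$$

a contradiction. ∎

#### 5.3.2 Proof of Theorem 3.2.1

We first record that chains can follow the response graph.

**Lemma 5.3.1.** *If $s\to s'$ is an edge of the response graph, then $s\leadsto s'$.*

*Proof.* Let $k$ be the deviating player. The segment from $s$ to $s'$ is a face. Parametrize it by the probability $p$ of the new strategy of player $k$. On this segment, (1) reads

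$$
\dot p=\big(M^k(s')-M^k(s)\big)\,p(1-p)\ge0 .
$$

Starting at $p=0$, repeatedly flow for time $T$ and then replace $p$ by $\min(1,p+\epsilon/2)$. This is an $(\epsilon,T)$-chain, and it arrives at $p=1$ within $\lceil2/\epsilon\rceil$ steps. ∎

*Proof of the theorem.*

1. The profiles of an MCC are fixed points, and any two are joined by directed paths in both directions. By Lemma 5.3.1 and transitivity, they lie in one chain component. This component is unique because distinct components are disjoint.

2. For each positive integer $q$, Lemma 3.1.1 gives a $(1/q,q)$-chain from $x$ to a pure profile. Some pure profile $s$ occurs for infinitely many $q$. A $(1/q,q)$-chain is an $(\epsilon,T)$-chain once $q\ge\max(1/\epsilon,T)$, so $x\leadsto s$. The response graph is finite, so a possibly empty path leads from $s$ to a profile $h$ of an MCC. By Lemma 5.3.1, $x\leadsto h$.

3. Let $A$ be a sink chain component and let $x\in A$. By part 2, $x\leadsto h$ for some $h$ in an MCC $H$. By part 1, $H$ lies in a chain component $B$. Since $A$ is a sink, $B=A$, and so $H\subseteq A$. Distinct components contain distinct MCCs, and there are at most $\prod_k|S^k|$ MCCs. ∎

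#### 5.3.3 Proof of Corollary 3.2.2

Let $R(z)$ be the set of pure profiles $s$ with $z\leadsto s$. It is nonempty for every $z$, by part 2 of the theorem. Choose $s\in R(x)$ with $|R(s)|$ least, and let $A$ be its chain component.

Suppose that $a\leadsto z$ for some $a\in A$, so that $s\leadsto z$. Pick $s'\in R(z)$. By transitivity, $s'\in R(x)$ and $R(s')\subseteq R(s)$. Minimality gives $R(s')=R(s)$, and this set contains $s$. Hence $s\leadsto z\leadsto s'\leadsto s$, so $z\in A$. Thus $A$ is a sink. ∎

#### 5.3.4 A Variant Without Volume

This subsection is not needed for the theorem. It shows that Liouville's formula can be replaced by counting, at the cost of the usual error estimate for Euler's method. All norms are maximum norms.

**Lemma 5.3.2.** *Let $g:\mathbb R^n\to\mathbb R^n$ be bounded and Lipschitz, with flow $\psi$. Suppose that each component $g_i(y)$ is independent of $y_i$. For all $T,\eta>0$, there are $\delta\in(0,\eta)$ and an injective map $P:\delta\mathbb Z^n\to\delta\mathbb Z^n$ such that $\|P(y)-\psi^T(y)\|<\eta$ for all $y\in\delta\mathbb Z^n$.*

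*Proof.* Put $\tau=T/N$ and $\delta=\tau^2$, where $N$ is a large integer. A *sweep* updates the coordinates one after another, adding $\delta\lfloor\tau g_i(y)/\delta\rfloor$ to $y_i$, where $y$ is the current point. Each update is a bijection of the lattice, because the increment does not depend on $y_i$. Let $P$ consist of $N$ sweeps.

Both a sweep and $\psi^\tau$ send $y$ to $y+\tau g(y)+O(\tau^2)$, uniformly in $y$. If $L$ is the Lipschitz constant of $g$, then Grönwall's inequality shows that $\psi^t$ is $e^{LT}$-Lipschitz for $0\le t\le T$. Adding the $N$ errors gives

$$
\|P(y)-\psi^T(y)\|\le Ne^{LT}\,O(\tau^2)=O(1/N).
$$

For large $N$, both this bound and $\delta$ are less than $\eta$. ∎

*Second proof of Lemma 3.1.1.* Choose $F$ as in Section 5.3.1, and suppose again that $n\ge1$. The map $y\mapsto x$ of Section 5.2 is $1$-Lipschitz, since $\sum_j|\partial x^k_i/\partial y^k_j|\le2x^k_i(1-x^k_i)\le1$. The field (2) is a polynomial in $x$, so it is bounded and Lipschitz in $y$. Apply Lemma 5.3.2 to it with $\eta=\epsilon/2$, and regard lattice points as profiles in $F^\circ$.

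Let $V$ be the set of reachable lattice points. It is nonempty: if $u\in F^\circ$ is reachable, then so is a lattice point nearest to $\phi^T(u)$. For $v\in V$, every profile within distance $\epsilon/2$ of $P(v)$ is reachable. This has two consequences.

- Both $P(v)$ and $P(v)+\delta e_1$ belong to $V$, where $e_1$ is the first coordinate vector.
- At $P(v)$, each player with $|S^k_F|\ge2$ gives every strategy of $S^k_F$ probability greater than $\epsilon/2$. Otherwise, moving that probability to another strategy of $S^k_F$ would reach a smaller face.

By the second consequence, $P(V)$ is a bounded subset of the lattice, hence finite. Since $P$ is injective and $P(V)\subseteq V$, the set $V$ is finite and $P(V)=V$. The first consequence now gives $V+\delta e_1\subseteq V$, which is impossible for a nonempty finite set. ∎
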